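# Support Vector Machines as Approximate Bayes Points

Claude

*Autonomous unpublished manuscript*

## Abstract

For inputs of unit length in feature space, the support vector machine is often regarded as an approximation to the Bayes point. We determine how good this approximation is when the target is drawn from the uniform prior and the kernel and input distribution are arbitrary. Let $b_m$ be the mean of the Bayes-optimal learning curve up to sample size $m$. Up to logarithmic factors, the hard margin machine has average error at most $m^{1/3}b_m$, and a tuned soft margin machine has average error at most $b_m^{3/4}$. Both exponents are sharp. In particular, the hard margin machine can misclassify a constant fraction of test points while the Bayes point machine has error $O(m^{-1/3})$. The hard margin gap occurs, up to logarithms, with the Gaussian kernel. There is also a fixed input distribution on which the two machines have learning curve exponents $2/3$ and $1$. The upper bounds follow from a new inequality between the number of leave-one-out errors and the entropy of the labels.

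## 1. Introduction

A separable training sample leaves a whole version space of consistent linear classifiers to choose from. The Bayes point machine chooses its centre of mass (Watkin, 1993; Ruján, 1997; Herbrich et al., 2001). For normalised inputs, the support vector machine chooses the centre of its largest inscribed ball. On this basis Herbrich et al. (2001, Section 2.4) interpret the second algorithm as an approximation to the first. In their experiments the approximation loses some accuracy with hard margins, and less with soft margins.

In this paper we ask how much can be lost. An elongated version space does not settle the matter, since it might have negligible prior probability or be elongated in a direction that no test point sees. We therefore use the criterion for which the Bayes point was designed, namely the generalisation error averaged over the prior. Suppose that the Bayes classification strategy has error at most $D/(k+1)$ at every sample size $k$. Up to logarithmic factors, we obtain the following guarantees, and we show that the last two cannot be improved.

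| Algorithm | Error after $m$ examples | Examples for error $\varepsilon$ |
|---|---|---|
| Bayes point machine | $D/m$ | $D/\varepsilon$ |
| Support vector machine, best soft margin | $(D/m)^{3/4}$ | $D/\varepsilon^{4/3}$ |
| Support vector machine, hard margin | $D/m^{2/3}$ | $(D/\varepsilon)^{3/2}$ |

The closest earlier results come from statistical mechanics. For isotropic inputs and a large number $\zeta$ of examples per dimension, the Bayes and maximal margin errors are about $0.44/\zeta$ and $0.50/\zeta$ (Opper et al., 1990; Opper and Haussler, 1991). The underlying formulae were made rigorous by Barbier et al. (2019) and Aubin et al. (2020), and Cui et al. (2023) derive support vector rates for Gaussian features with power law spectra. For arbitrary inputs, the centre of mass is within a constant factor of the Bayes error (Gilad-Bachrach et al., 2004). We know of no corresponding comparison for the support vector machine.

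The support vector machine is also known to satisfy sharp worst-case bounds in terms of the dimension (Bousquet et al., 2020) and the margin (Hanneke and Kontorovich, 2026). These do not answer our question. In one of our examples the dimension is infinite and the margin is $O(1/m)$, so both bounds are vacuous, while ours gives the correct exponent. Known failures of the method in the agnostic setting (Daniely et al., 2014) or under poisoning (Blum et al., 2021) involve label noise or an adversary. Our samples are iid and noise free, and our prior is correct.

Section 2 describes the setting and states the results. Section 3 develops the upper bounds, Section 4 constructs the distributions that attain them, and Section 5 discusses their scope. The longer proofs are collected in the appendix.

We write $\mathbf P$, $\mathbf E$ and $\mathbf I$ for probability, expectation and indicator, and $P_U$ for the orthogonal projection onto $U$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Entropies are in nats, and $\operatorname{sign}(0):=+1$.

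## 2. A Bayesian Consideration of Support Vector Learning

We identify inputs with their images in a separable Hilbert space $\mathcal K$. Unless stated otherwise, they have unit length.

The target is $x\mapsto\operatorname{sign}f(x)$, where $f$ is the centred Gaussian process with covariance $\langle x,x'\rangle$. On any finite-dimensional subspace, $f(x)=\langle W,x\rangle$ for a standard Gaussian vector $W$. Since only the direction of $W$ affects the labels, this is the uniform prior of Herbrich et al. (2001).

**Definition 1 (Average Generalisation Error)** *Let $X_1,\dots,X_{m+1}$ be drawn iid from $\mathbf P_X$, independently of $f$, and let $Y_i:=\operatorname{sign}f(X_i)$. Then $\overline R_m[\mathcal A]$ is the probability that the algorithm $\mathcal A$, trained on the first $m$ examples, misclassifies the last.*

### 2.1 The Three Algorithms

The *Bayes classification strategy* predicts the label of larger posterior probability, and so minimises $\overline R_m$. The *Bayes point machine* (BPM) predicts the sign of the posterior mean of $f(x)$. Its weight vector points to the centre of mass of version space. For the support vector machine we use the soft margin of Herbrich et al. (2001, Sections 3.3 and 4.2), which adds $\lambda$ to the diagonal of the Gram matrix.

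**Definition 2 (Support Vector Machine)** *Given $\lambda\ge0$ and a sample of size $m$, put $z_i:=(y_ix_i,\sqrt\lambda\,\mathbf e_i)\in\mathcal K\oplus\mathbb R^m$, where the $\mathbf e_i$ form the standard basis. Let $\tilde v$ be the shortest vector with $\langle\tilde v,z_i\rangle\ge1$ for all $i$, and let $v$ be its component in $\mathcal K$. The algorithm $\mathrm{SVM}_\lambda$ predicts $\operatorname{sign}\langle v,x\rangle$.*

The case $\lambda=0$ is the hard margin machine, whose constraints are almost surely feasible. For $\lambda>0$, the vector $v$ minimises $\lambda\|v\|^2+\sum_i(1-y_i\langle v,x_i\rangle)_+^2$. In both cases the Kuhn–Tucker conditions give coefficients $\alpha_i\ge0$ such that

$$
\tilde v=\sum_i\alpha_iz_i,\qquad \alpha_i>0\ \Rightarrow\ \langle\tilde v,z_i\rangle=1,\qquad \lambda\alpha_i=(1-y_i\langle v,x_i\rangle)_+ . \tag{1}
$$

The following known result (Gilad-Bachrach et al., 2004) allows us to use the Bayes strategy and the Bayes point machine interchangeably as a benchmark.

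**Theorem 3 (Near Optimality of the Centre of Mass)** *For every input distribution, $\overline R_m[\mathrm{BPM}]\le(e-1)\overline R_m[\mathrm{Bayes}]$.*

**Proof** The posterior law of $f(x)$ is a marginal of a Gaussian restricted to a convex set, so it is log-concave. Such a law has mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007). The predicted label thus has posterior probability $p\ge1/e$, and $1-p\le(e-1)\min(p,1-p)$. ■

### 2.2 Comparing the Learning Curves

For $m\ge1$ let

$$
b_m:=\frac1{m+1}\sum_{k=0}^m\overline R_k[\mathrm{Bayes}],\qquad \varepsilon_m:=b_m\ln^{5/2}(m+1).
$$

**Theorem 4 (Quality of the Support Vector Approximation)** *For every distribution on the unit sphere of $\mathcal K$ and every $m\ge1$,*

$$
\overline R_m[\mathrm{SVM}_0]\le C\,m^{1/3}\varepsilon_m .
$$

*Moreover, with $\lambda:=\min(1,\varepsilon_m)^{5/4}/32$,*

$$
\overline R_m[\mathrm{SVM}_\lambda]\le C\,\varepsilon_m^{3/4}.
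$$

To state the lower bounds we summarise the Bayes learning curve by one number.

**Definition 5 (Bayes Dimension)** *The Bayes dimension of $\mathbf P_X$ is $\sup_{k\ge0}(k+1)\overline R_k[\mathrm{Bayes}]$.*

If the Bayes dimension is at most $D$, then $\varepsilon_m\le CD\ln^{7/2}(m+1)/m$. Theorems 3 and 4 then give the table in the introduction. The support vector bounds are attained, up to logarithms, throughout the range of $D$ and $m$.

**Theorem 6 (Sharpness of the Exponents)** *There is a constant $D_0$ such that, for all $D\ge D_0$ and $m\ge1$, each of the following holds for some distribution on a finite-dimensional unit sphere with Bayes dimension at most $D$:*

*(a) $\overline R_m[\mathrm{SVM}_0]\ge c\min(1,D/m^{2/3})$;*

*(b) $\inf_{\lambda\ge0}\overline R_m[\mathrm{SVM}_\lambda]\ge c\min(1,(D/m)^{3/4})$.*

Taking $D=m^{2/3}$ in (a) gives constant error for the support vector machine and error $O(m^{-1/3})$ for the Bayes point machine. The next theorem shows that a polynomial gap also arises with a fixed distribution, and with a standard kernel. Its last part shows that Theorem 4 needs the normalisation of the inputs.

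**Theorem 7 (Persistence of the Gap)** *The following hold for all sufficiently large $m$.*

*(a) There is a distribution on the unit sphere of $\ell_2$, not depending on $m$, with $\overline R_m[\mathrm{BPM}]\le C/m$ and $\overline R_m[\mathrm{SVM}_0]\ge c/m^{2/3}$.*

*(b) For the kernel $\exp(-\|x-x'\|^2/2)$ and any $D\in[\ln^3m,\,m^{2/3}]$, there is a distribution on a Euclidean space with Bayes dimension at most $D$ and $\overline R_m[\mathrm{SVM}_0]\ge cD/(m^{2/3}\ln^3m)$.*

*(c) There is a distribution on the unit ball with Bayes dimension at most $C$ and $\overline R_m[\mathrm{SVM}_0]\ge c$.*

## 3. Bounding the Error by the Entropy of the Labels

In this section we fix unit vectors $x_1,\dots,x_n$, where $n\ge2$, and let $W$ be standard Gaussian on their span. Put $f_i:=\langle W,x_i\rangle$ and $y_i:=\operatorname{sign}f_i$. Let $H\ge\ln2$ be the entropy of $(y_1,\dots,y_n)$.

Let $\tilde v^{(i)}$ be the solution in Definition 2 with the $i$-th constraint removed. Its $\mathbf e_i$ coordinate vanishes, so $\langle\tilde v^{(i)},z_i\rangle$ is $y_i$ times the output at $x_i$ of the machine trained on the other examples. We call $i$ a *leave-one-out error* if $\langle\tilde v^{(i)},z_i\rangle\le0$, and we write $\Lambda_\lambda$ for the number of these errors.

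**Theorem 8 (Leave-One-Out Errors and Entropy)** *For any unit vectors $x_1,\dots,x_n$,*

$$
\mathbf E\Lambda_0\le CHn^{1/3}\ln^{3/2}n .
$$

*For every $\varepsilon\in(0,1]$ and $\lambda=\varepsilon^{5/4}/32$,*

$$
\mathbf E\Lambda_\lambda\le C\big(n\varepsilon^{3/4}+\varepsilon^{-1/4}H\ln^{3/2}n\big).
$$

Theorem 4 follows from the familiar relation between label entropy and Bayes errors (see Haussler et al., 1994).

**Proof of Theorem 4** Take $n=m+1$ iid inputs, and let $h$ be the binary entropy function. The chain rule, Fano's inequality and concavity give

$$
\mathbf EH\le\sum_{k=0}^m h\big(\overline R_k[\mathrm{Bayes}]\big)\le nb_m\ln(e/b_m)\le Cnb_m\ln n ,
$$

where we used $b_m\ge\overline R_0[\mathrm{Bayes}]/n=1/(2n)$. By exchangeability, $\overline R_m[\mathrm{SVM}_\lambda]\le\mathbf E\Lambda_\lambda/n$. Now apply Theorem 8, taking $\varepsilon=\varepsilon_m$ if $\varepsilon_m\le1$. If $\varepsilon_m>1$ the claims are trivial. ■

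The proof of Theorem 8, given in Appendix A.2, combines a probabilistic lemma with a geometric one.

### 3.1 Localising the Target

The first lemma finds a short vector that reproduces the labels. It also shows that inputs close to the decision boundary lie close to a subspace of small dimension.

**Lemma 9 (Localisation)** *There is a random subspace $U$ with the following properties. Put $d:=\dim U$, $\nu:=P_UW$ and $p_i:=\langle\nu,x_i\rangle$.*

*(a) The event $\mathcal G$ that $|f_i-p_i|\le|p_i|/2$ for all $i$ has probability at least $1-1/n$.*

*(b) $\mathbf E\|\nu\|^2=\mathbf Ed\le CH\ln^{3/2}n$.*

*(c) For $t\in\{1,\frac12,\frac14,\dots\}$ let $I_t:=\{i:\ t/2<\min(|p_i|,1)\le t\}$. There are random variables $\Omega_t\ge0$ with*

$$
\Omega_t\le CH,\qquad \mathbf E\Omega_t\le CtH,
$$

*such that for every $\eta>0$ all $x_i$ with $i\in I_t$ lie within distance $\eta$ of one subspace of dimension at most $d+\Omega_t/\eta$.*

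The proof is given in Appendix A.1. It reveals values $f_i$ one at a time until all labels are nearly certain, and charges each revealed value to the entropy. Similar selection rules are used for level set estimation (Gotovos et al., 2013) and incomplete Cholesky factorisation (Fine and Scheinberg, 2001).

### 3.2 The Geometry of Leave-One-Out Errors

Jaakkola and Haussler (1999) and Vapnik and Chapelle (2000) bound leave-one-out errors through the coefficients $\alpha_i$ and the span of the support vectors. We need a statement about many errors at once, valid even when removing an example changes the set of support vectors. Its last step is the usual comparison of trace, rank and Frobenius norm (see Alon, 2009).

**Lemma 10 (Rank of the Errors)** *Every leave-one-out error $i$ has $\alpha_i\ge\|z_i\|^{-2}$. Let $E$ be a set of leave-one-out errors with $a/2<\alpha_i\le a$. If a subspace $V$ satisfies $\operatorname{dist}(z_i,V)^2\le1/(4a)$ for all $i\in E$, then $|E|\le20\dim V$.*

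**Proof** For an error $i$ put $\ell:=\langle\tilde v-\tilde v^{(i)},z_i\rangle\ge1$ and $u_i:=(\tilde v-\tilde v^{(i)})/\ell$. Then $\langle u_i,z_i\rangle=1$. By (1), $\langle u_i,z_j\rangle\le0$ whenever $j\ne i$ and $\alpha_j>0$. Since $\tilde v$ is feasible for the reduced problem, $\langle u_i,\tilde v^{(i)}\rangle\ge0$. Hence

$$
\|u_i\|^2\le\ell\|u_i\|^2\le\langle u_i,\tilde v\rangle=\alpha_i-\sum_{j\ne i}\alpha_j|\langle u_i,z_j\rangle| . \tag{2}
$$

The first claim follows because $1\le\|u_i\|\|z_i\|$.

Let $k:=|E|$ and $M:=(\langle u_i,z_j\rangle)_{i,j\in E}$. The diagonal entries of $M$ are one. By (2), the other entries of each row have absolute sum at most two. Thus $\operatorname{tr}M=k$ and $\|M\|_F^2\le5k$.

Write $M=M_1+M_2$, where $(M_1)_{ij}:=\langle u_i,P_Vz_j\rangle$, and let $\Pi$ be the orthogonal projection onto $\ker M_1$. Then $I-\Pi$ has rank at most $\dim V$. The matrix $M_2$ is a product of two matrices, formed from the $u_i$ and from the $z_j-P_Vz_j$, whose Frobenius norms are at most $\sqrt{ka}$ and $\sqrt{k/(4a)}$. Therefore

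$$
k=\operatorname{tr}\big(M(I-\Pi)\big)+\operatorname{tr}(M_2\Pi)\le\sqrt{5k\dim V}+k/2,
$$

which gives $k\le20\dim V$. ■

## 4. Distributions that Mislead the Support Vector Machine

Our distributions have two parts. The first is a curve in a subspace $\mathcal K_0$, on which nearby points of opposite label force $v$ to be long. The second consists of tight clusters that are correlated with the curve. We write $f_0$ for the restriction of $f$ to $\mathcal K_0$.

### 4.1 Clusters

**Definition 11 (Cluster)** *A cluster of order $N\ge2$, anchored at a unit vector $\psi\in\mathcal K_0$, consists of the $N$ unit vectors*

$$
A(\psi+e_0)+e_j/N,\qquad j=1,\dots,N,\qquad A:=\sqrt{(1-N^{-2})/2}.
$$

*We call them atoms and give them equal probability $q$. The vectors $e_0,\dots,e_N$ are orthonormal, and are orthogonal to $\mathcal K_0$ and to all inputs outside the cluster.*

A cluster adds at most two to our bound on the Bayes dimension, however many atoms it has.

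**Lemma 12 (Bayes Error of Curves and Clusters)** *Suppose $\mathbf P_X$ is supported on clusters and on $1$-Lipschitz curves $\psi:[0,\ell]\to\mathcal K$ of unit vectors. Then*

$$
\overline R_k[\mathrm{Bayes}]\le\sum_{\text{curves}}\frac{\ell+1}{k+1}+\sum_{\text{clusters}}\big(Nq(1-Nq)^k+q(1-q)^k\big).
$$

*Each cluster contributes at most $2/(k+1)$.*

**Proof** It suffices to analyse the rule that copies the label of a nearest training input in the same component, with distance on a curve measured by its parameter. Two unit vectors have different labels with probability $\arccos\langle x,x'\rangle/\pi\le\|x-x'\|/2$.

Among $k+1$ inputs, the nearest neighbour distances on a curve sum to at most $2\ell$, unless there is just one input on that curve. Exchangeability gives the first sum.

On a cluster, an error requires either that the whole cluster is unseen, or that the test atom is unseen and disagrees with its neighbour. Two atoms disagree with probability at most $1/N$. This gives the second sum. Finally, $p(1-p)^k\le1/(k+1)$ for $p\in[0,1]$. ■

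The support vector machine can fit every training point of a cluster and still misclassify all its other atoms.

**Lemma 13 (Memorisation)** *Suppose that all atoms of a cluster have label $y$ and that the solution of $\mathrm{SVM}_\lambda$, for some $\lambda\ge0$, satisfies $y\langle v,\psi\rangle\le-N^3$. Then $v$ misclassifies every unseen atom of the cluster.*

**Proof** Let $\bar\alpha_j$ be the sum of the coefficients of the training copies of atom $j$. By (1), $y$ times the output at that atom equals $o+\bar\alpha_j/N^2$, where

$$
o=Ay\langle v,\psi\rangle+A^2\sum_j\bar\alpha_j .
$$

If $\bar\alpha_j>0$ then $o+\bar\alpha_j/N^2\le1$. So $o\ge0$ would imply $\bar\alpha_j\le N^2$ for all $j$, and then $o\le(A^2-A)N^3<0$. Hence $o<0$. Unseen atoms have $\bar\alpha_j=0$. ■

With several clusters at each anchor, we need not know in advance where $v$ is large or which sign it has.

**Lemma 14 (Supply of Clusters)** *There are constants $c_0,c_1\in(0,1)$ and $C_0$ with the following property. Suppose $\mathbf P_X$ contains, at each of the anchors $\psi_1,\dots,\psi_K$, a family of $Q\ge C_0\ln(2K)$ clusters of order $N\ge C_0$ with atom probability $q\le c_1/m$. Then there is an event $\mathcal C$, determined by the training inputs and the labels of these atoms, such that:*

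*(a) $\mathbf P(\mathcal C\mid f_0)\ge0.99$ whenever $\max_l|f(\psi_l)|\le30$;*

*(b) on $\mathcal C$, these clusters contain at most $KQN$ training points;*

*(c) on $\mathcal C$, a solution $v$ of $\mathrm{SVM}_\lambda$ with $\max_l|\langle v,\psi_l\rangle|\ge N^3$ has generalisation error at least $c_0QNq$.*

The proof is given in Appendix A.3.

### 4.2 Hard Margins

We first dispose of the case in which $m/D$ is bounded by a constant. Under the uniform distribution on $\lfloor D\rfloor$ orthonormal vectors, the Bayes error after $k$ examples is $\frac12(1-1/\lfloor D\rfloor)^k$. The Bayes dimension is at most $D$, and every algorithm has error at least $c$ at sample size $m$. This proves both parts of Theorem 6 in that case, so from now on $m/D$ may be assumed large.

**Proof of Theorem 6(a)** Let $\mathcal K_0=\mathbb R^2$ and $\psi(s)=(\cos s,\sin s)$, and use the anchors $\psi(0)$ and $\psi(\pi/2)$. At each anchor place $Q$ clusters of order $N$, where

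$$
Q:=\lfloor\min(D,m^{2/3})/8\rfloor,\qquad N:=\lfloor(m/150)^{1/3}\rfloor,\qquad q:=c_1/m .
$$

The clusters have total probability at most $1/2$. Spread the remainder uniformly over the circle. For $D_0$ large enough, Lemma 14 applies, and Lemma 12 bounds the Bayes dimension by $8+4Q\le D$.

Consider the two arcs of length $100/m$ adjacent to a zero of $f$ on the circle. With probability at least $0.99$, both contain a training point. These points have opposite labels, so their hard margin outputs differ by at least two. It follows that

$$
\|P_{\mathcal K_0}v\|\ge m/100,\qquad\text{and hence}\qquad\max_l|\langle v,\psi_l\rangle|\ge m/150 . \tag{3}
$$

By Lemma 14, the generalisation error is at least $c_0c_1QN/m$ with probability at least $0.9$. ■

### 4.3 Extension to Soft Margins

A soft margin can keep $\rho=\|P_{\mathcal K_0}v\|$ well below $m$, which reduces the damage from clusters to about $\rho^{1/3}/m$. It then locates the boundary on the circle by averaging over an arc of length $1/\rho$. If the input density is irregular at that scale, this causes an error of about $1/\rho$. The two errors balance at $\rho=m^{3/4}$. Appendix A.4 turns this heuristic into a proof of Theorem 6(b), and Appendix A.5 proves Theorem 7.

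## 5. Discussion and Conclusion

We have shown that the view of the support vector machine as an approximate Bayes point gives a guarantee for every normalised kernel and every input distribution. The worst-case loss is a factor $m^{1/3}$, up to logarithms, whereas for isotropic inputs it is a small constant. Without normalisation it can be of order $m$, which supports the advice to normalise in feature space.

Soft margins change the picture qualitatively. A tuned soft margin machine has small error whenever $\varepsilon_m$ is small, while the hard margin machine need not. This is in line with the narrowing of the gap that Herbrich et al. (2001) observed, although a polynomial gap remains for every $\lambda$.

Our upper and lower bounds differ by powers of $\ln m$, and the upper bounds involve the mean of the Bayes learning curve rather than its last value. Theorem 6(b) concerns the quadratic soft margin without a bias term. It allows $\lambda$ to depend on $m$ and $\mathbf P_X$, but not on the observed sample. It would be interesting to know whether giving each training example its own margin, computed from the sample, can close the gap.

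## Appendix A. Proofs

We repeatedly use $\mathbf P(|f_i|\le u)\le u$.

### A.1 Localisation: Proof of Lemma 9

A *query procedure* reveals values $f_{i_1},f_{i_2},\dots$ for at most $2n$ steps. Each index, and the decision to stop, is a measurable function of the earlier answers.

Let $U_k$ be the span of the first $k$ queried inputs. By induction on $k$, conditionally on the first $k$ answers, $P_{U_k}W$ is known and the remaining component of $W$ is standard Gaussian on $U_k^\perp$. Given the earlier answers, the $k$-th answer is therefore normal, with mean and standard deviation

$$
\mu_k:=\langle P_{U_{k-1}}W,x_{i_k}\rangle,\qquad s_k:=\operatorname{dist}(x_{i_k},U_{k-1}).
$$

**Lemma 15 (Cost of Queries)** *For every query procedure and every $T>0$,*

$$
\mathbf E\sum_k s_k\,\mathbf I_{|\mu_k|\le T,\ s_k\le T}\le CTH .
$$

**Proof** Let $G$ be an independent copy of $W$, and let $Y'$ be the label vector of $W+TG$. This is a multiple of a standard Gaussian vector, so $Y'$ has entropy $H$.

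Let $\mathcal F_k$ be generated by $G$ and the first $k$ answers. Let $B_k:=Y'_{i_k}$, with $B_k:=1$ after the procedure has stopped. Given $\mathcal F_{k-1}$, the bit $B_k$ is a function of $Y'$. It is also $\mathcal F_k$-measurable. Writing $\mathrm{Ent}$ for conditional entropy, the chain rule gives

$$
\mathrm{Ent}(Y'\mid\mathcal F_{k-1})\ge\mathrm{Ent}(B_k\mid\mathcal F_{k-1})+\mathrm{Ent}(Y'\mid\mathcal F_k).
$$

Hence $\sum_k\mathrm{Ent}(B_k\mid\mathcal F_{k-1})\le H$.

Given $\mathcal F_{k-1}$, the bit $B_k$ is the sign of a normal variable with mean $\mu_k+Tg$ and standard deviation $s_k$, where $g:=\langle G,x_{i_k}\rangle$. Its entropy is at least $c$ if $s_k>0$ and $|\mu_k+Tg|\le s_k$.

Given only the earlier answers, $g$ is standard normal. If $|\mu_k|\le T$ and $s_k\le T$, the condition $|\mu_k+Tg|\le s_k$ says that $g$ lies in a certain subinterval of $[-2,2]$ of length $2s_k/T$. This has probability at least $cs_k/T$. Summing over $k$ proves the lemma. ■

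**Proof of Lemma 9** Put $L:=4\sqrt{\ln n}$ and start from $U=\{0\}$. As long as some index satisfies

$$
L\operatorname{dist}(x_i,U)>|\langle P_UW,x_i\rangle|,
$$

query the first such index and add $x_i$ to $U$. Every query increases the dimension, so there are $d\le n$ queries and no index is repeated. At termination,

$$
\operatorname{dist}(x_i,U)\le|p_i|/L\qquad\text{for all }i. \tag{4}
$$

(a) Given the answers, $f_i-p_i$ is centred normal with standard deviation at most $|p_i|/L$. It exceeds $|p_i|/2$ in absolute value with probability at most $e^{-L^2/8}=n^{-2}$. A union bound proves the claim.

(b) Each query adds the square of a fresh standard normal variable to $\|P_UW\|^2$, so $\mathbf E\|\nu\|^2=\mathbf Ed$.

Every query has $|\mu_k|<Ls_k$. By Lemma 15 with $T=Lt$, the expected number of queries with $t/2<s_k\le t$ is at most $CLH$. At most $C\ln n$ dyadic values of $t$ cover the range $1/(Ln)<s_k\le1$.

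A query with $s_k\le1/(Ln)$ has $|\mu_k|\le1/n$, so its answer lies in $[-2/n,2/n]$ with conditional probability at least $1/2$. The expected number of these queries is therefore at most $2\sum_i\mathbf P(|f_i|\le2/n)\le4$. Altogether $\mathbf Ed\le CLH\ln n$.

(c) Let $\Omega_t$ be the maximum, over all sequences $j_1,\dots,j_r$ of distinct elements of $I_t$, of

$$
\sum_{l=1}^r\operatorname{dist}\big(x_{j_l},\,U+\operatorname{span}(x_{j_1},\dots,x_{j_{l-1}})\big). \tag{5}
$$

Starting from $U$, repeatedly adjoin an input indexed by $I_t$ whose distance from the current subspace exceeds $\eta$. This stops after at most $\Omega_t/\eta$ steps and produces the required subspace.

For the first bound on $\Omega_t$, fix any sequence of distinct indices and query it from scratch. The $s_k$ are then deterministic and at most one, and each $\mu_k$ is centred normal with variance at most one. Lemma 15 with $T=1$ gives $\sum_ks_k\le CH$. Adding $U$ only decreases distances, so (5) is at most $CH$ for every sequence and every $U$. This also proves the expectation bound for $t=1$.

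For $t\le1/2$, extend the original procedure by querying a sequence that maximises (5). Condition on the answers of the original procedure. By (4), each additional $s_k$ is then a fixed number at most $t$, and their sum is $\Omega_t$. Each additional $\mu_k$ is normal with mean $p_{i_k}\in[-t,t]$ and standard deviation at most $t$, so $|\mu_k|\le2t$ with probability at least $1/2$. Lemma 15 with $T=2t$ gives $\mathbf E\Omega_t\le CtH$. ■

### A.2 Proof of Theorem 8

We start with a deterministic inequality. Let $\theta\ge1$, $0<\tau\le1$ and $0\le\lambda\le\tau/(32\theta)$, and put

$$
S:=\#\{i:|p_i|\le\tau\},\qquad Z:=1+\sum_{t\ge\tau}\Omega_t/\sqrt t,
$$

where the sum is over dyadic $t\le1$. We claim that

$$
\Lambda_\lambda\le S+\frac1\theta\sum_i\alpha_i|p_i|+Cd\ln^2(2\theta/\tau)+C\sqrt\theta\,Z . \tag{6}
$$

The first two terms account for the indices with $|p_i|\le\tau$ or $\alpha_i|p_i|>\theta$. Every other error lies in some $I_t$ with $t\ge\tau$, and by Lemma 10 it satisfies $1/2\le\alpha_i\le2\theta/t$. Group these errors by $t$ and by the power of two $a$ with $a/2<\alpha_i\le a$. Then $1/2\le a<4\theta/t$, so there are at most $C\ln^2(2\theta/\tau)$ groups, and $\lambda\le1/(8a)$ in each of them.

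For each group take the subspace $V$ of Lemma 9(c) with $\eta^2=1/(8a)$. Then $\operatorname{dist}(z_i,V)^2\le\eta^2+\lambda\le1/(4a)$. By Lemma 10, the group has at most $20(d+\sqrt{8a}\,\Omega_t)$ elements. Summing the geometric series in $a$, and then summing over $t$, proves (6).

Lemma 9(c) gives $\mathbf E\Omega_t^2\le CtH^2$, and hence

$$
\mathbf EZ\le CH,\qquad(\mathbf EZ^2)^{1/2}\le CH\ln(2/\tau). \tag{7}
$$

On $\mathcal G$ we have $y_ip_i=|p_i|\ge2|f_i|/3$ for all $i$.

**Hard margin.** Put $\tau:=n^{-2}$, $\kappa:=\min_i|f_i|$ and $\mathcal G':=\mathcal G\cap\{\kappa>2\tau\}$. The complement of $\mathcal G'$ has probability at most $3/n$, so it contributes at most three to $\mathbf E\Lambda_0$.

On $\mathcal G'$ we have $S=0$, and the vector $2\nu/\kappa$ is feasible. Thus $\|v\|\le2\|\nu\|/\kappa$ and

$$
\sum_i\alpha_i|p_i|=\langle v,\nu\rangle\le B:=2\|\nu\|^2/\kappa .
$$

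Choose $\theta:=1+(B/Z)^{2/3}$. If $\theta\le n^2$ we apply (6). Otherwise we use $\Lambda_0\le n\le\sqrt\theta Z$. In both cases

$$
\Lambda_0\le C\big(d\ln^2n+Z+(Z^2\|\nu\|^2/\kappa)^{1/3}\big). \tag{8}
$$

Since the normal density is bounded,

$$
\mathbf E\big[\kappa^{-1}\mathbf I_{\mathcal G'}\big]\le\sum_i\mathbf E\big[|f_i|^{-1}\mathbf I_{|f_i|>2\tau}\big]\le Cn\ln n .
$$

By Hölder's inequality with three equal exponents, (7) and Lemma 9(b), the last term of (8) contributes at most

$$
C\big(H^2\ln^2n\cdot H\ln^{3/2}n\cdot n\ln n\big)^{1/3}=CHn^{1/3}\ln^{3/2}n .
$$

The other terms obey the same bound, because $\ln^2n\le Cn^{1/3}$.

**Soft margin.** Put $\tau:=\varepsilon^{3/4}$ and $\theta:=\varepsilon^{-1/2}$, so that $\lambda=\tau/(32\theta)$. Define

$$
\tilde w:=\Big(\nu/\tau,\ \lambda^{-1/2}\sum_{i:|p_i|\le\tau}\mathbf e_i\Big).
$$

On $\mathcal G$ we have $\langle\tilde w,z_i\rangle\ge\max(1,|p_i|/\tau)$ for all $i$. In particular $\tilde w$ is feasible, and

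$$
\frac1\theta\sum_i\alpha_i|p_i|\le\frac\tau\theta\langle\tilde v,\tilde w\rangle\le\frac\tau\theta\|\tilde w\|^2=\varepsilon^{-1/4}\|\nu\|^2+32S .
$$

Since $\ln^2(2\theta/\tau)\le C\varepsilon^{-1/4}$, inequality (6) gives

$$
\Lambda_\lambda\le33S+C\varepsilon^{-1/4}(\|\nu\|^2+d+Z)\qquad\text{on }\mathcal G .
$$

Now $\mathbf E[S\,\mathbf I_{\mathcal G}]\le\sum_i\mathbf P(|f_i|\le2\tau)\le2n\tau$, and the complement of $\mathcal G$ contributes at most one. Lemma 9(b) and (7) complete the proof. ■

### A.3 Proof of Lemma 14

Condition on $f_0$ with $\max_l|f(\psi_l)|\le30$, and fix a label $y$. Since $A>1/2$, all atoms of a cluster have label $y$ if $yf(e_0)\ge31$ and $\max_{j\ge1}|f(e_j)|\le N/2$. For $N\ge C_0$ this has probability at least some constant $4c_0>0$, independently for different clusters. Put $c_1:=c_0/2$.

Let $\mathcal C$ be the event that the following hold at every anchor:

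- for each $y$, at least $2c_0Q$ clusters have all their atoms labelled $y$;
- the $Q$ clusters together receive at most $c_0QN$ training points.

The latter count is binomial with mean at most $c_0QN/2$. By Chernoff's bounds, $\mathcal C$ fails with probability at most $3Ke^{-cQ}$, which is at most $0.01$ for $C_0$ large. This proves (a) and (b).

On $\mathcal C$, for every anchor and every $y$, there are at least $c_0QN$ unseen atoms in clusters labelled entirely $y$. Apply Lemma 13 at an anchor with $|\langle v,\psi_l\rangle|\ge N^3$, taking $y=-\operatorname{sign}\langle v,\psi_l\rangle$. This proves (c). ■

### A.4 Soft Margins: Proof of Theorem 6(b)

**One block.** Let $\zeta\in(0,1/4)$ be a small constant, fixed below, and let $m_0$ be sufficiently large. Put

$$
N:=\lfloor m_0^{1/4}\rfloor,\qquad J:=128N^3,\qquad\delta:=2\pi/J,\qquad Q_0:=\lceil C_0\ln4\rceil .
$$

Use the circle and the two anchors of Section 4.2. At each anchor place $Q_0$ clusters of order $N$ with $q=c_1/(2m_0)$. Spread probability $\zeta$ uniformly over the circle. Divide the remainder, which is at least $1/2$, equally among the $J$ *grid points* $\psi(j\delta)$. We show that

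$$
\overline R_m[\mathrm{SVM}_\lambda]\ge c\,m_0^{-3/4}\qquad\text{for all }\lambda\ge0\text{ and }m\in[m_0/2,2m_0]. \tag{9}
$$

**Two targets.** Write $f(\psi(s))$ as a positive multiple of $\sin(s-\beta)$, so that $\beta$ is uniform. Obtain $f'$ from $f$ by replacing $\beta$ with $\beta+\delta/2$, leaving the amplitude and the restriction to $\mathcal K_0^\perp$ unchanged. Then $f'$ has the same law as $f$. Label the same training inputs with both targets, and let $v$ and $v'$ be the two solutions. Consider the following events.

1. The arc $[\beta,\beta+\delta/2]$ and its antipode contain no grid point. Since $J$ is even, this has probability $1/2$.
2. At most $16\zeta m\delta$ training points from the uniform part fall in these two arcs. By Markov's inequality this has probability at least $0.99$.
3. Every grid point occurs at least $m\delta/20$ times. By Chernoff's bound this has probability $1-o(1)$ as $m_0\to\infty$.
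4. The event $\mathcal C$ holds for $f$, and the two targets agree on all cluster atoms. Each of the $2Q_0N$ atoms changes label with probability at most $\delta$, so this has probability at least $0.98-o(1)$.

All four hold together with probability at least $0.4$. In that case $\mathcal C$ holds for both targets, and the set $\Delta$ of training points on which the labels differ has size at most $16\zeta m\delta$. We claim that one of the solutions then has error at least $c\min(\zeta\delta,N/m_0)$ for its own target. Since the two errors have the same expectation, this will prove (9).

Write

$$
\langle v,\psi(s)\rangle=\rho\sin(s-\varphi),\qquad\langle v',\psi(s)\rangle=\rho'\sin(s-\varphi'),
$$

with $\rho,\rho'\ge0$, and let $\bar\rho:=\max(\rho,\rho')$. If $\bar\rho\ge2N^3$, the claim follows from Lemma 14(c). If an amplitude vanishes, or a phase differs from that of its target by more than $\delta/8$ modulo $2\pi$, the uniform part contributes an error of at least $\zeta\delta/(8\pi)$. It remains to exclude the case in which both phases are this accurate and $0<\bar\rho<2N^3$. In that case

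$$
\delta/4\le\varphi'-\varphi\le3\delta/4,\qquad\bar\rho\delta\le1/8 .
$$

**An upper bound on the change.** Put $r_i:=(1-y_i\langle v,x_i\rangle)_+$, and define $r_i'$ likewise. By (1), $\lambda v=\sum_ir_iy_ix_i$, so

$$
\lambda\|v-v'\|^2=\sum_i(r_iy_i-r_i'y_i')\langle v-v',x_i\rangle .
$$

Terms with $i\notin\Delta$ are non-positive, because $u\mapsto(1-u)_+$ is non-increasing. Let $\Gamma$ be the set of training points on the grid at which both outputs lie in $[-1,1]$. For $i\in\Gamma$ the term equals $-\langle v-v',x_i\rangle^2$. For $i\in\Delta$ both outputs have absolute value at most $\bar\rho\delta$, so the term is at most $8\bar\rho\delta$. Hence

$$
\lambda\|v-v'\|^2+\sum_{i\in\Gamma}\langle v-v',x_i\rangle^2\le128\,\zeta\,m\bar\rho\delta^2 . \tag{10}
$$

**A lower bound on the change.** Let $g(s):=\langle v-v',\psi(s)\rangle$, and let $s_*$ be the phase of the solution with the smaller amplitude. Then $|g(s_*)|=\bar\rho\sin(\varphi'-\varphi)\ge\bar\rho\delta/8$.

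Suppose first that $\bar\rho\ge1/2$. We have $g(s_*+u)=g(s_*)\cos u+b\sin u$ for some $b$. On one side of $s_*$ the two terms do not have opposite signs, so $|g|\ge|g(s_*)|/2$ on an arc of length $1/(2\bar\rho)\le1$ adjacent to $s_*$. On this arc both outputs have absolute value at most $1/2+\bar\rho\delta<1$. Its length is at least $4\delta$, so it contains at least $1/(4\bar\rho\delta)$ grid points, and thus at least $m/(80\bar\rho)$ elements of $\Gamma$. The left side of (10) is therefore at least $cm\bar\rho\delta^2$.

Suppose next that $\bar\rho<1/2$. Let $w\in\mathcal K_0$ be the unit vector with $\langle w,\psi(s)\rangle=\sin(s-\beta)$. Then

$$
\lambda\bar\rho\ge\lambda\langle v,w\rangle=\sum_ir_iy_i\langle x_i,w\rangle .
$$

A training point $\psi(s)$ contributes at least $|\sin(s-\beta)|/2$, so by event 3 the circle contributes at least $cm$. Comparing the objective at $v$ and at zero gives $\sum_ir_i^2\le m$, which also holds for $\lambda=0$. By Lemma 14(b) and the Cauchy–Schwarz inequality, the clusters contribute at least $-\sqrt{2Q_0Nm}=-o(m)$. Thus $\lambda\bar\rho\ge cm$, and $\lambda\|v-v'\|^2\ge\lambda g(s_*)^2\ge cm\bar\rho\delta^2$.

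In both cases $c$ does not depend on $\zeta$. Fixing $\zeta<c/128$ contradicts (10), and this proves (9).

**Many blocks.** Take the equal mixture of $B:=\lfloor D/(8+4Q_0)\rfloor$ copies of the block in mutually orthogonal spaces, with $m_0:=m/B$. By Section 4.2 we may assume that $m_0$ is large. Lemma 12 bounds the Bayes dimension by $D$.

Both the prior and the optimisation problem decompose over the blocks, with the same $\lambda$ in each. Each block receives between $m_0/2$ and $2m_0$ training points with probability at least $1/2$. Conditioning on this number and applying (9) gives $\overline R_m[\mathrm{SVM}_\lambda]\ge c(D/m)^{3/4}$. ■

### A.5 Proof of Theorem 7

**(a) A fixed distribution.** Use the circle and anchors of Section 4.2. For every $j$ with $2^j\ge C_0$, place at each anchor $Q_0$ clusters of order $2^j$ with atom probability $q_j:=c_2\,8^{-j}$. Choose $c_2\le c_1/1200$ so small that the clusters have total probability at most $1/2$, and spread the remainder uniformly over the circle.

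The sequences $q_j$ and $2^jq_j$ are geometric. For each of them, splitting the sum in Lemma 12 where the sequence crosses $1/(k+1)$ bounds that sum by $C/(k+1)$. Theorem 3 now gives the bound for the Bayes point machine.

Given $m$, choose $j$ with $8^j\le m/150<8^{j+1}$. Then $q_j\le c_1/m$. By (3) and Lemma 14, applied to the clusters of order $2^j$, we get $\overline R_m[\mathrm{SVM}_0]\ge c\,2^jq_j\ge cm^{-2/3}$.

**(b) The Gaussian kernel.** On a line, the kernel has the $1$-Lipschitz feature map

$$
\psi(s)=e^{-s^2/2}\big(s^j/\sqrt{j!}\big)_{j\ge0}.
$$

Let $a_0$, $a_b$ and $a_{bj}$ be orthonormal vectors in input space, and represent $\psi(s)$ by the input $sa_0$. Represent atom $j$ of cluster $b$, anchored at $\psi(s_l)$, by the input

$$
s_la_0+\sqrt{\ln2}\,a_b+r\,a_{bj},\qquad e^{-r^2}=2A^2 .
$$

Its kernel value is $A\langle\psi(s_l),\psi(s)\rangle$ with the input $sa_0$, is $2A^2$ with another atom of its cluster, and is $A^2\langle\psi(s_l),\psi(s_{l'})\rangle$ with an atom of another cluster anchored at $\psi(s_{l'})$. These are exactly the inner products of Definition 11.

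Put $p:=\lceil3\log_2m\rceil+1$ and $K:=4p^2$, and use the anchors $s_l:=l/(8p^2)$ for $l=1,\dots,K$. Take

$$
Q:=\lfloor D/(4K)\rfloor,\qquad N:=\lfloor c_3m^{1/3}/\ln m\rfloor,\qquad q:=c_1/m,
$$

with $c_3$ a small constant. Give the remaining probability, which is at least $1/2$, to the uniform distribution of $s$ on $[0,1/2]$. For large $m$, Lemma 14 applies and the Bayes dimension is at most $D$.

We have $f(\psi(s))=e^{-s^2/2}\sum_jg_js^j/\sqrt{j!}$ with iid standard normal $g_j$. The event

$$
|g_0+25|\le1,\qquad|g_1-100|\le1,\qquad\sum_{j\ge2}2^{-j}|g_j|\le1
$$

has a fixed positive probability. On it, $f(\psi(s))$ is negative on $[0,0.1]$, positive on $[0.4,0.5]$, and at most $30$ in absolute value on $[0,1/2]$.

With probability $1-o(1)$, the training points leave no gap longer than $C\ln m/m$ in $[0,1/2]$. Also $\|v\|\le m^3$ with probability $1-o(1)$. Indeed, on the span of the training inputs the vector $W/\min_i|f_i|$ is feasible, and each of the events $\|W\|>m$ and $\min_i|f_i|<m^{-2}$ has probability at most $1/m$. All these events hold together with $\mathcal C$ with probability at least $c$.

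In that case let $F$ be the Taylor polynomial of degree $p$ of $e^{s^2/2}\langle v,\psi(s)\rangle$. On $[0,1/2]$ the truncation error is at most $m^32^{-p}\le1/2$. Two consecutive training points have opposite labels, so the values of $F$ at them differ by at least one. Therefore $\max|F'|\ge cm/\ln m$.

Markov's inequality for polynomials of degree $p$ on an interval of length $1/2$ states that $\max|F'|\le4p^2\max|F|$. It gives $\max|F|\ge cm/\ln^3m$. It also gives $|F(s_l)|\ge\frac12\max|F|$ at an anchor within $1/(8p^2)$ of the maximiser. Hence $|\langle v,\psi(s_l)\rangle|\ge N^3$ if $c_3$ is small. By Lemma 14,

$$
\overline R_m[\mathrm{SVM}_0]\ge cQN/m\ge cD/(m^{2/3}\ln^3m).
$$

**(c) Unnormalised inputs.** At a single anchor $\psi$ place $Q_0$ clusters of order $N=m$ with $q=c_1/(2Q_0m)$. Give the remaining probability to the short vector $\psi/m^3$. This vector has the same label as $\psi$, so Lemma 12 bounds the Bayes dimension by $1+2Q_0$. With probability at least $1-2^{-m}$ it occurs in the sample and forces $|\langle v,\psi\rangle|\ge N^3$. Lemmas 13 and 14 do not use the lengths of inputs outside the clusters, so they give $\overline R_m[\mathrm{SVM}_0]\ge c$. ■

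## References

N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

B. Aubin, F. Krzakala, Y. M. Lu, and L. Zdeborová. Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2006.06560.

J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences*, 116:5451–5460, 2019.

A. Blum, S. Hanneke, J. Qian, and H. Shao. Robust learning under clean-label attack. In *Conference on Learning Theory*, 2021. arXiv:2103.00671.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

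H. Cui, B. Loureiro, F. Krzakala, and L. Zdeborová. Error scaling laws for kernel classification under source and capacity conditions. *Machine Learning: Science and Technology*, 4, 2023. arXiv:2201.12655.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *Conference on Learning Theory*, 2014. arXiv:1211.0616.

S. Fine and K. Scheinberg. Efficient SVM training using low-rank kernel representations. *Journal of Machine Learning Research*, 2:243–264, 2001.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. In *Conference on Learning Theory*, 2004.

A. Gotovos, N. Casati, G. Hitz, and A. Krause. Active learning for level set estimation. In *International Joint Conference on Artificial Intelligence*, 2013.

S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

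D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

R. Herbrich, T. Graepel, and C. Campbell. Bayes point machines. *Journal of Machine Learning Research*, 1:245–279, 2001.

T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *Workshop on Artificial Intelligence and Statistics*, 1999.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Physical Review Letters*, 66:2677, 1991.

M. Opper, W. Kinzel, J. Kleinz, and R. Nehl. On the ability of the optimal perceptron to generalise. *Journal of Physics A*, 23:L581–L586, 1990.

P. Ruján. Playing billiards in version space. *Neural Computation*, 9:99–122, 1997.

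V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12:2013–2036, 2000.

T. Watkin. Optimal learning with a neural network. *Europhysics Letters*, 21:871, 1993.
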